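# Which Difference DAGs Can Be Learned Efficiently? A Dichotomy for Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Two dense causal networks may differ in only a few edges. Direct methods try to find these edges at a cost governed by the difference alone. We determine when this is possible in polynomial time. We consider linear Gaussian structural equation models (SEMs) on $p$ variables with a common causal order, common noise variances, bounded eigenvalues and strongly faithful changes. In this setting $O(p)$ samples always determine the difference DAG. Nevertheless, recovering *two* changed edges is NP-hard, even from exact covariance matrices. The obstruction is a *stopping set*: a nonempty set of vertices with changed equations such that no vertex sends exactly one changed edge into it. For every fixed shape of difference without a stopping set, we give an algorithm that uses $O(p)$ samples and $O(p^3)$ time, however dense the two SEMs are. With high probability it omits no changed edge, even if the difference has another shape. For every shape with a stopping set, the same guarantee is NP-hard.

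## 1 Introduction and Related Work

A comparison of healthy and diseased tissue rarely calls for the whole gene regulatory network of either. What is needed is the list of interactions that changed. If both networks are directed acyclic graphs (DAGs) with a common order, this list is itself a DAG, the *difference DAG*. Work on learning it rests on the premise that a small difference should be easy to find even when the networks are not. This paper examines the computational side of that premise.

For undirected Gaussian models, a sparse difference of precision matrices can be estimated by convex programming (Zhao et al., 2014). Wang et al. (2018) introduced the directed problem. Their DCI algorithm deletes an edge when it finds a conditioning set that makes a regression coefficient invariant, and it needs faithfulness only for the changed edges. The search is exponential in the number of vertices searched, and they left open whether the number of tests can be reduced.

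Ghoshal, Bello and Honorio (2019), our starting point, exploit noise variances that are shared by the two SEMs. They discard the vertices at which the precision matrices agree, order the remaining vertices, and prune by a smaller search over subsets. Malik et al. (2024) give an efficient algorithm under further conditions on the layering of the difference. Varici et al. (2021) use differences of precision matrices to find intervention targets. Bystrova and Devijver (2026) show that conditioning only on neighbors, as the PC algorithm does, fails for difference graphs. These works do not tell us whether exponential search is inherent in the problem.

Learning a single Bayesian network is NP-hard with unlimited data (Chickering et al., 2004). The closest hardness result to ours is that of Gu et al. (2025): it is NP-hard to decide whether two environments admit a nontrivial invariant set of predictors. Neither problem bounds the number of changed edges. On the positive side, Li et al. (2024) locate a single mean shift by searching over orderings and Cholesky factors. Our algorithm also tests orderings in this way, but it constructs them differently.

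**Our contributions.**

1. Recovering a difference DAG with two edges is NP-hard, with constant condition number and constant faithfulness margin (Theorem 4).
2. We give an algorithm that recovers $s$ changed edges in time $f(s)p^3$ whenever the difference has no stopping set. More generally, it succeeds whenever the changes to the individual equations are linearly independent, with a margin (Theorem 2). The unchanged edges need no sparsity, minimum weight or faithfulness.
3. Every shape with a stopping set is hard (Theorem 3), so the classification is complete (Theorem 1). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor $f(s)$ cannot be subexponential (Theorem 4).
4. Discarding the vertices at which the precision matrices agree can destroy the answer. Hence Theorem 1 of Ghoshal et al. (2019) needs an additional hypothesis (Appendix B).

## 2 Notation and Problem Statement

An SEM $(B,D)$ on $[p]=\{1,\dots,p\}$ is the model $X=BX+\xi$ with $\xi\sim\mathcal N(0,D)$. Here $D$ is diagonal and positive definite, and $B$ is strictly lower triangular in some ordering of $[p]$. A *pair* consists of SEMs $(B^{(1)},D)$ and $(B^{(2)},D)$ with a common causal order. Neither the order nor $D$ is known.

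We write $\Sigma^{(\kappa)}$ and $\Omega^{(\kappa)}$, $\kappa\in\{1,2\}$, for the covariance and precision matrices, and set
$$\Delta_B=B^{(2)}-B^{(1)},\qquad \Delta_\Omega=\Omega^{(2)}-\Omega^{(1)}.$$
The difference DAG $\Delta^*$ has an edge $j\to i$ when $(\Delta_B)_{ij}\ne0$. We ignore isolated vertices. A *head* is a vertex with a parent in $\Delta^*$. The operator norm is $\|\cdot\|$, the subscript $*$ selects all rows or columns, and $\operatorname{chol}$ is the lower Cholesky factor.

Let $\beta_{ij|S}$ be the coefficient of $X_j$ in the regression of $X_i$ on $X_{S\cup\{j\}}$. Let $v_{i|S}=\operatorname{Var}(X_i\mid X_S)$, and let $\rho_{ij|S}$ be the partial correlation. Fix $M\ge2$ and $0<\varepsilon\le1$.

**Assumption 1.** (i) The eigenvalues of $\Sigma^{(1)}$ and $\Sigma^{(2)}$ lie in $[1/M,M]$.

(ii) For every edge $j\to i$ of $\Delta^*$ and every $S\subseteq[p]\setminus\{i,j\}$, each of
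$$\beta_{ij|S},\qquad \beta_{ji|S},\qquad v_{i|S},\qquad v_{j|S\cup\{i\}},\qquad \rho_{ij|S}\tag{1}$$
differs between the two SEMs by at least $\varepsilon$.

Let $\mathcal P(M,\varepsilon)$ be the class of pairs satisfying Assumption 1. The first four quantities in (1) are those of Assumptions 4.1 and 4.2 of Wang et al. (2018). The fifth is that of Assumption 3 of Ghoshal et al. (2019). Our algorithm needs only the first and fourth. We include all five so that the lower bounds hold under the faithfulness conditions of both papers.

A *learner* is a randomized algorithm that knows $M$ and $\varepsilon$, draws samples from both SEMs, and returns a set of directed edges.

**Problem 1.** Fix a DAG $H$. Find a learner whose output $\Delta$ satisfies the following with probability at least $2/3$, for every pair in $\mathcal P(M,\varepsilon)$:

- $\Delta\supseteq\Delta^*$;
- $\Delta=\Delta^*$ if $\Delta^*$ is isomorphic to $H$.

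We call such a learner *$H$-correct*. The first requirement is the guarantee of a pruning method, which removes an edge only on evidence that it did not change. It prevents a learner from simply presuming the shape $H$. Theorem 4 and Corollary 2 hold without it.

## 3 Results

**Definition 1.** A *stopping set* of a DAG is a nonempty set $R$ of heads such that no vertex has exactly one child in $R$.

The notion comes from the decoding of sparse parity-check codes (Di et al., 2002). The smallest example is the set $\{i,r\}$ in the *fork* $i\leftarrow j\to r$. Giving $i$ a second parent, which is not a parent of $r$, removes the stopping set. A DAG with all out-degrees at most one has none, whatever its in-degrees.

**Theorem 1 (Dichotomy).** *Let $H$ be a fixed DAG.*

*(a) If $H$ has no stopping set, then for all $M$ and $\varepsilon$ there is an $H$-correct learner that uses $O(p)$ samples and $O(p^3)$ arithmetic operations.*

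*(b) If $H$ has a stopping set, then for some $M$ and $\varepsilon$ no $H$-correct learner runs in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This remains true if the learner receives the exact covariance matrices.*

We first develop the algorithm. All detailed proofs are in Appendix A.

Let $\widehat\Sigma^{(1)},\widehat\Sigma^{(2)}$ be estimates, and put $\eta=\max_\kappa\|\widehat\Sigma^{(\kappa)}-\Sigma^{(\kappa)}\|$. Given an ordering $\pi$ of $[p]$, regress every variable on its predecessors under each estimate. Call $\pi$ *admissible* if no residual variance differs by more than $\varepsilon/2$. Let $\widehat\Delta(\pi)$ be the set of edges whose coefficients differ by more than $\varepsilon/2$. In the statements below, $c$ is a sufficiently large absolute constant.

**Proposition 1.** *Suppose Assumption 1 holds and $\eta\le\varepsilon M^{-c}$. Then $\widehat\Delta(\pi)\supseteq\Delta^*$ for every admissible $\pi$. The causal order is admissible and gives equality.*

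This is a quantitative form of the identifiability result of Wang et al. (2018), phrased as a search for the sparsest permutation (Raskutti and Uhler, 2018). Dynamic programming over subsets carries out the search in time $2^p\operatorname{poly}(p)$.

The vertices of $\Delta^*$ are few enough to guess. The difficulty is to place all the other vertices among them, since these act as confounders. We show that linearly independent changes reveal where those vertices belong. With $T$ the set of heads, define
$$\gamma(\Delta_B)=\max_{|J|=|T|}\sigma_{\min}\big((\Delta_B)_{T,J}\big),\qquad \gamma(0)=1.$$

**Lemma 1.** *Under Assumption 1, if $\Delta^*$ has at most $s$ edges and no stopping set, then $\gamma(\Delta_B)\ge(\varepsilon/2M)^s$.*

For a sequence of vertices $K$ and subsequences $T,J$ of equal length, put $C_\kappa=\operatorname{chol}(\Sigma^{(\kappa)}_{K,K})$ and
$$
\begin{aligned}
N&=\big(\Sigma^{(2)}_{*,K}C_2^{-\top}-\Sigma^{(1)}_{*,K}C_1^{-\top}\big)C_1^{-1}, &\qquad Y&=N_{*,J}(N_{T,J})^{-1},\\
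\Lambda&=Y\operatorname{chol}\big((Y^\top\Omega^{(2)}Y)^{-1}\big), & \Psi&=\Omega^{(2)}\Lambda .
\end{aligned}\tag{2}
$$

**Proposition 2.** *Let $K$ list the vertices of $\Delta^*$ in the causal order, let $T$ list the heads, and let $(\Delta_B)_{T,J}$ be invertible. Let $L$ be the Cholesky factor of $\Sigma^{(2)}$ in the causal order of all $p$ vertices. Then $\Lambda=L_{*,T}$ and $\Psi=(L^{-\top})_{*,T}$.*

Thus $\Lambda_{zi}\neq0$ forces $z$ to come after the head $i$, and $\Psi_{zi}\ne0$ forces it to come before. Each vertex outside $K$ can therefore be placed separately.

**Algorithm 1.** *Input:* $\widehat\Sigma^{(1)},\widehat\Sigma^{(2)},s,M,\varepsilon$.

1. Let $V$ consist of the $\lceil256sM^{12}/\varepsilon^2\rceil$ vertices whose rows in $(\widehat\Sigma^{(2)})^{-1}-(\widehat\Sigma^{(1)})^{-1}$ have the largest Euclidean norms. If $p$ is smaller than this number, let $V=[p]$.
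2. Initialize $\Delta$ to the set of all ordered pairs of vertices.
3. For every sequence $K$ of at most $2s$ distinct vertices of $V$, and all subsequences $T,J$ of equal length:
   - Compute $\widehat\Lambda,\widehat\Psi$ from the estimates by (2). Skip this choice if they are undefined.
   - Insert each $z\notin K$ into the gap of $K$, counting both ends, that minimizes
   $$\sum_{i\in T\text{ after }z}\widehat\Lambda_{zi}^2+\sum_{i\in T\text{ before }z}\widehat\Psi_{zi}^2 .$$
   Order each gap arbitrarily, and call the resulting ordering $\pi$.
   - If $\pi$ is admissible and $|\widehat\Delta(\pi)|<|\Delta|$, set $\Delta=\widehat\Delta(\pi)$.
4. Return $\Delta$.

**Theorem 2.** *Let $s\ge1$ and $0<\gamma\le1$. Suppose Assumption 1 holds and $\eta\le(\gamma\varepsilon/M^s)^c$. Then Algorithm 1 returns $\Delta\supseteq\Delta^*$. If also $|\Delta^*|\le s$ and $\gamma(\Delta_B)\ge\gamma$, then $\Delta=\Delta^*$.*

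*Proof sketch.* Containment follows from Proposition 1. For equality we prove four claims.

- **Claim (i):** $V$ contains every vertex of $\Delta^*$.
- **Claim (ii):** For the correct $K,T,J$, the entries of $\Lambda$ and $\Psi$ that contradict $\pi$ have small total squared size.
- **Claim (iii):** The columns $T$ of the Cholesky factor in the order $\pi$ are close to $\Lambda$.
- **Claim (iv):** $\pi$ is admissible and $\widehat\Delta(\pi)=\Delta^*$.

The ordering $\pi$ may misplace many weakly connected vertices. The error bounds do not depend on their number.

**Computational complexity.** There are $(sM/\varepsilon)^{O(s)}$ choices in step 3. Each costs $O(p^3)$ arithmetic operations, counting square roots.

### 3.1 Finite-Sample Guarantees

Given $n\ge p+\log(1/\delta)$ samples from each SEM, the sample covariance matrices satisfy $\eta=O\big(M\sqrt{(p+\log(1/\delta))/n}\big)$ with probability at least $1-\delta$ (Vershynin, 2018, Theorem 4.6.1). By Proposition 1, exhaustive search therefore recovers *every* difference DAG in $\mathcal P(M,\varepsilon)$ from $O(p)$ samples. Theorem 2 and Lemma 1 give the efficient counterpart, which includes Theorem 1(a).

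**Corollary 1.** *Under Assumption 1, let $n\ge(M/\varepsilon)^{cs}(p+\log(1/\delta))$. With probability at least $1-\delta$, Algorithm 1 returns a superset of $\Delta^*$, and it returns $\Delta^*$ itself if $\Delta^*$ has at most $s$ edges and no stopping set.*

### 3.2 Fundamental Limits

**Theorem 3.** *Let $H$ have a stopping set. There are constants $M,\varepsilon$ and a DAG $H^+\supsetneq H$ with one more vertex for which the following is NP-hard. Given the rational covariance matrices of a pair in $\mathcal P(M,\varepsilon)$ with $\Delta^*\in\{H,H^+\}$, decide which case holds. Hardness persists when $\Delta_\Omega$ is supported on the principal block indexed by the vertices of $H^+$.*

*Proof sketch.* On a stopping set, the changes can be made to sum to zero. The sum of the corresponding noise variables is then the same function of $X$ in both SEMs. We attach many variables to this sum and to the noise of a new vertex $w$. Any subset of them can be moved to the front of the order without creating a changed edge at those variables. The equation of $w$ is invariant only if that subset removes enough confounding, and we encode a maximum independent set problem in the amount removed.

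**Theorem 4.** *There are absolute constants $M,\varepsilon$ for which the following hold on $\mathcal P(M,\varepsilon)$.*

*(a) Given exact covariance matrices and the promise that $\Delta^*$ is one of two specified forks, finding $\Delta^*$ is NP-hard under Turing reductions.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner with running time $2^{o(s)}\operatorname{poly}(p)$ recovers $\Delta^*$ with probability $2/3$ under the promise that it has $s$ edges and no stopping set.*

A DAG with a vertex of out-degree at least two contains a fork. Corollary 1 and Theorem 4(a) therefore classify exact recovery over every family that is closed under deleting edges.

**Corollary 2.** *Let $\mathcal H$ be a family of DAGs closed under isomorphism and edge deletion, and suppose $\Delta^*\in\mathcal H$ has at most $s$ edges. If all out-degrees in $\mathcal H$ are at most one, then $\Delta^*$ can be learned in time $(sM/\varepsilon)^{O(s)}p^3$. Otherwise the problem is NP-hard already for $s=2$ and constant $M,\varepsilon$.*

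**Remark 1.** The reduction in Theorem 3 has linear size. An $H$-correct learner with running time $2^{o(p)}$ would solve the gap problem of Fact 1 below in subexponential time. By standard linear-size reductions, this would contradict the randomized Gap Exponential Time Hypothesis (Dinur, 2016). Under that hypothesis, exhaustive search is optimal up to the constant in the exponent.

**Remark 2.** The hard pairs involve exact cancellations, but excluding a null set of parameters does not help a learner that works from samples. Each hard pair is a limit of non-excluded pairs in $\mathcal P(2M,\varepsilon/2)$ with the same order and difference DAG. With a bounded number of samples, the success probability is continuous in the parameters, so success passes to the limit.

## 4 Conclusion

Under the standard faithfulness conditions, sparsity does not make a difference DAG computationally easy to learn. For a fixed shape, tractability is decided by the presence of a stopping set. The lower bounds also apply when noise variances may change, or when only the skeleton is sought. We have not extended the algorithm to changing variances, and we do not claim that its sample size is optimal.

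# Supplementary Material

## A Detailed Proofs

### A.1 The algorithm

Under Assumption 1(i), all conditional variances lie in $[1/M,M]$, including the entries $D_{ii}$. The Cholesky factor of $\Sigma^{(\kappa)}$ in the causal order is $(I-B^{(\kappa)})^{-1}D^{1/2}$. Hence
$$\|(I-B^{(\kappa)})^{\pm1}\|\le M,\qquad \|\Delta_B\|\le2M .$$
Edge weights are regression coefficients, so every nonzero entry of $\Delta_B$ has absolute value at least $\varepsilon$.

**Lemma 2 (Stability).** *Let $\Sigma,\Sigma'$ be $r\times r$ covariance matrices with spectra in $[1/\mu,\mu]$, where $\mu\ge2$. Each quantity in (1) differs between them by at most $\mu^{O(1)}\|\Sigma-\Sigma'\|$, uniformly in $r$ and $S$. Their Cholesky factors differ by at most $r\mu^{O(1)}\|\Sigma-\Sigma'\|$.*

*Proof.* Passing to a principal submatrix preserves the spectral bounds and does not increase distances. Inversion preserves the bounds and multiplies distances by at most $\mu^2$. Applying both operations twice gives the $2\times2$ conditional covariance of $(X_i,X_j)$ given $X_S$. The quantities (1) are $\mu^{O(1)}$-Lipschitz functions of this matrix.

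The entries of the inverse Cholesky factor have the form $v^{-1/2}$ or $-\beta v^{-1/2}$. Bounding its operator norm error by $r$ times the largest entrywise error, and inverting, gives the last assertion. ∎

**Proof of Proposition 1.** By Lemma 2, each coefficient and residual variance is estimated within $\varepsilon/5$. Let $j\to i$ belong to $\Delta^*$. If $i$ precedes $j$ in $\pi$, the residual variance of $j$ has the form $v_{j|S\cup\{i\}}$. Its two estimates differ by at least $3\varepsilon/5$, so $\pi$ is not admissible. If $j$ precedes $i$, the two estimates of the relevant $\beta_{ij|S}$ differ by at least $3\varepsilon/5$, so the edge lies in $\widehat\Delta(\pi)$. In the causal order, the estimates of all residual variances and all other coefficients differ by at most $2\varepsilon/5$. ∎

**Proof of Lemma 1.** We use the triangular-submatrix argument for zero patterns (Hershkowitz and Schneider, 1993). Start with $R=T$. While $R$ is nonempty, some vertex $j$ has exactly one child $i$ in $R$. Record $(i,j)$ and delete $i$ from $R$. A recorded $j$ has no child among the remaining heads. The recorded columns are therefore distinct, and the recorded rows and columns form a triangular matrix. Its determinant is at least $\varepsilon^{|T|}$ in absolute value, and its norm is at most $2M$. Its least singular value is thus at least $(\varepsilon/2M)^{|T|}$, and $|T|\le s$. ∎

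**Proof of Proposition 2.** Put
$$F=(I-B^{(2)})^{-1}(I-B^{(1)})=I+LD^{-1/2}\Delta_B .$$
Then $\Sigma^{(2)}=F\Sigma^{(1)}F^\top$. The matrix $F$ is unit lower triangular, and $F-I$ vanishes outside the columns $K$. Consequently
$$\Sigma^{(2)}_{*,K}=\big(\Sigma^{(1)}_{*,K}+(F-I)_{*,K}\Sigma^{(1)}_{K,K}\big)F_{K,K}^\top .$$
Taking the rows $K$, uniqueness of the Cholesky factor gives $C_2=F_{K,K}C_1$. Multiplying the display on the right by $C_2^{-\top}$ now gives $N=(F-I)_{*,K}$.

Thus $N_{*,J}=L_{*,T}D_{T,T}^{-1/2}(\Delta_B)_{T,J}$, and so $Y=L_{*,T}L_{T,T}^{-1}$. Since $L^\top\Omega^{(2)}L=I$, we have $(Y^\top\Omega^{(2)}Y)^{-1}=L_{T,T}L_{T,T}^\top$, whose Cholesky factor is $L_{T,T}$. Hence $\Lambda=L_{*,T}$ and $\Psi=(L^{-\top})_{*,T}$. ∎

**Proof of Theorem 2.** By Proposition 1, every value taken by $\Delta$ contains $\Delta^*$. It remains to find one iteration in which $\pi$ is admissible and $\widehat\Delta(\pi)=\Delta^*$. If $\Delta^*$ is empty, the empty sequence $K$ does this. Otherwise, write $O^*(\eta)$ for a term of norm at most $(M^s/\gamma\varepsilon)^{c'}\eta$, where $c'$ is absolute and independent of $c$. Choosing $c$ large makes each such term as small as required below.

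*Claim (i).* Let $j\to i$ be a changed edge, and let $S=[p]\setminus\{i,j\}$. Then $\beta_{ij|S}=-\Omega_{ij}/\Omega_{ii}$ and $v_{j|S\cup\{i\}}=1/\Omega_{jj}$. These are $2M^3$-Lipschitz functions of rows $i$ and $j$ of $\Omega$, respectively. Both rows of $\Delta_\Omega$ therefore have norm at least $\theta=\varepsilon/(2M^3)$. On the other hand,
$$\Delta_\Omega=-\Delta_B^\top D^{-1}(I-B^{(2)})-(I-B^{(1)})^\top D^{-1}\Delta_B$$
has Frobenius norm at most $4M^3\sqrt s$. So at most $256sM^{12}/\varepsilon^2$ rows have norm at least $\theta/2$. All row norms are estimated within $\theta/4$, and hence $i,j\in V$.

*Claim (ii).* Consider the iteration with $K,T$ as in Proposition 2 and with $J$ attaining $\gamma(\Delta_B)$. The triangular matrix $L_{T,T}$ has norm at most $M^{1/2}$ and diagonal entries at least $M^{-1/2}$, so $\|L_{T,T}^{-1}\|\le M^s$. By the formulas in the preceding proof, every matrix and inverse in (2) has norm at most $(M^s/\gamma)^{O(1)}$. Lemma 2 then gives
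$$\|\widehat\Lambda-\Lambda\|_F+\|\widehat\Psi-\Psi\|_F=O^*(\eta).$$

For an ordering $\pi'$ that extends $K$, define
$$e(\pi')^2=\sum_{i\in T}\Big(\sum_{z\notin K,\ z\text{ before }i}\Lambda_{zi}^2+\sum_{z\notin K,\ z\text{ after }i}\Psi_{zi}^2\Big).$$
Define $\widehat e$ in the same way from $\widehat\Lambda,\widehat\Psi$. The triangle inequality gives $|e-\widehat e|=O^*(\eta)$ uniformly in $\pi'$. The causal order has $e=0$, and $\pi$ minimizes $\widehat e$. Therefore $e(\pi)=O^*(\eta)$. The corresponding terms with $z\in K$ vanish exactly, because $K$ is correctly ordered.

*Claim (iii).* Let $\widetilde L$ be the Cholesky factor of $\Sigma^{(2)}$ in the order $\pi$. For $i\in T$, set
$$x=\widetilde L^{-1}\Lambda_{*,i}=\widetilde L^\top\Psi_{*,i}.$$
This is a unit vector. Since $\widetilde L^{-1}$ is lower triangular, the coordinates of $x$ before $i$ depend only on the coordinates of $\Lambda_{*,i}$ before $i$. Since $\widetilde L^\top$ is upper triangular, the coordinates after $i$ depend only on those of $\Psi_{*,i}$ after $i$. Claim (ii) gives $x=\pm e_i+O^*(\eta)$. The sign is positive because $(\widetilde Lx)_i=L_{ii}$ and $\widetilde L_{ii}$ are both at least $M^{-1/2}$. Hence $\widetilde L_{*,i}=L_{*,i}+O^*(\eta)$.

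*Claim (iv).* Let $(\widetilde B,\widetilde D)$ be the SEM with covariance $\Sigma^{(2)}$ and order $\pi$. Column $i$ of $(I-\widetilde B)^{-1}$ is $\widetilde L_{*,i}/\widetilde L_{ii}$. Only the rows $T$ of $\Delta_B$ are nonzero, so Claim (iii) gives
$$\widetilde F:=I+(I-\widetilde B)^{-1}\Delta_B=F+O^*(\eta).$$
Because $\pi$ extends $K$, the model $(\widetilde B-\Delta_B,\widetilde D)$ is also an SEM with order $\pi$. Its covariance is
$$\widetilde F^{-1}\Sigma^{(2)}\widetilde F^{-\top}=\Sigma^{(1)}+O^*(\eta).$$
The two estimates are thus within $O^*(\eta)$ of the covariances of a pair with order $\pi$ and difference exactly $\Delta_B$. The nonzero entries of $\Delta_B$ have size at least $\varepsilon$. By Lemma 2, $\pi$ is admissible and $\widehat\Delta(\pi)=\Delta^*$. ∎

### A.2 Tools for the lower bounds

Let $\alpha(G)$ denote the independence number of a graph $G$. We use the following consequence of the PCP theorem (Arora et al., 1998; Alimonti and Kann, 2000; Chlebík and Chlebíková, 2006).

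**Fact 1.** *There is a constant $g\in(0,1/4]$ such that, given a 3-regular graph $G$ on $m$ vertices and an integer $k\le m/2$, it is NP-hard to distinguish $\alpha(G)\ge k$ (a yes-instance) from $\alpha(G)\le k-gm$ (a no-instance).*

The restriction on $k$ is harmless, since $\alpha(G)\le m/2$.

**Lemma 3 (Gadget).** *There is a constant $g_0>0$ with the following property. From $(G,k)$ one can compute in polynomial time a set $Z$ of size $2m+1$, a subset $S^\circ$, and rational matrices $\Gamma\in\mathbb R^{Z\times2}$, $\Xi\in\mathbb R^{Z\times Z}$ and $\Theta^*\in\mathbb R^{2\times2}$. They satisfy $\|\Gamma\|^2\le2$ and $\frac12I\preceq\Xi\preceq8I$, and $\Theta^*$ depends only on $(m,k)$. For $S\subseteq Z$, put $\Theta(S)=\Gamma_{S,*}^\top(\Xi_{S,S})^{-1}\Gamma_{S,*}$. Then:*

- *(G1) $0\preceq\Theta(S)\preceq4I$ for all $S$, and $0\preceq\Theta^*\preceq4I$.*
- *(G2) In a yes-instance, $\Theta(S^*)=\Theta^*$ for some $S^*$.*
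- *(G3) In a no-instance, $\Theta_{12}(S)\le\Theta^*_{12}-2g_0$ for all $S$.*
- *(G4) Always, $\Theta_{11}(S^\circ)=\Theta^*_{11}$, and $\Theta_{12}(S)\ge\Theta_{12}(S^\circ)-g_0$ for all $S$.*

*Proof.* Fix a rational $\omega>0$ with $200\omega^2\le g/16$, and put $g_0=\omega g/16$. Let $\lambda=1/\lceil\sqrt m\rceil$, so that $1/4\le\lambda^2m\le1$. The set $Z$ consists of a left copy of the vertices of $G$, a right copy, and one further element $z_0$. With $A$ the adjacency matrix, define
$$Q=\begin{pmatrix}0&I-A\\I-A&0\end{pmatrix},\qquad u_0=\frac{\lambda^2m}{1-4\omega^2}-\frac{\lambda^2k}{1-\omega^2}\in\Big[\frac18,2\Big].$$
Let $\Xi=(I-\omega Q)\oplus(1/u_0)$. The rows of $\Gamma$ are $(\lambda,0)$ on the left copy, $(0,\lambda)$ on the right copy, and $(1,0)$ at $z_0$. Finally, set $S^\circ=Z\setminus\{z_0\}$ and
$$\Theta^*=\frac{\lambda^2k}{1-\omega^2}\begin{pmatrix}1&\omega\\\omega&1\end{pmatrix}+\begin{pmatrix}u_0&0\\0&0\end{pmatrix}.$$
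Since $\|Q\|\le4$, the norm bounds and (G1) follow.

For (G2), let $S^*$ consist of $z_0$ and both copies of an independent set of size $k$. On these copies $Q$ is the adjacency matrix of a perfect matching. Inverting the resulting $2\times2$ blocks gives $\Theta(S^*)=\Theta^*$.

Now let $x,y\in\{0,1\}^m$ indicate the left and right parts of any $S$. Expand the inverse of the corresponding block of $I-\omega Q$ as a power series. Only odd powers contribute to $\Theta_{12}$, and $z_0$ contributes nothing. Hence
$$\big|\Theta_{12}(S)-\omega\lambda^2x^\top(I-A)y\big|\le\frac{(4\omega)^3}{1-16\omega^2}\le100\omega^3\le\frac{g_0}2.\tag{3}$$

Let $W$ be the intersection of the supports of $x$ and $y$, and let $e(W)$ be the number of edges inside $W$. Then $x^\top(I-A)y\le|W|-2e(W)\le\alpha(G)$, because deleting one end of each edge leaves an independent set. In a no-instance, (3) therefore gives
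$$\Theta_{12}(S)\le\omega\lambda^2k-\omega g/4+g_0/2\le\Theta^*_{12}-2g_0 .$$
This is (G3).

For (G4), let $a$ be the smaller of the support sizes of $x$ and $y$. Then $x^\top Ay\le3a$ and $x^\top y\ge2a-m$. Thus $x^\top(I-A)y\ge-2m$, with equality for $S^\circ$, and (3) gives the inequality. Since $(I-A)\mathbf 1=-2\cdot\mathbf 1$, we also have $\Theta_{11}(S^\circ)=\lambda^2m/(1-4\omega^2)=\Theta^*_{11}$. ∎

We *attach* the gadget to a centered Gaussian vector $\xi$ through a two-column matrix $U$, with strength $\tau$, by setting
$$X_Z=\tau\Gamma U^\top\xi+\zeta,\qquad \zeta\sim\mathcal N(0,\Xi)\text{ independent of everything else}.$$
If $\xi$ has precision matrix $P$, then by Bayes' rule its precision matrix given $X_S$, for $S\subseteq Z$, is
$$P+\tau^2U\Theta(S)U^\top.\tag{4}$$

The next lemma reduces the verification of Assumption 1(ii) to one coefficient. Call two Gaussian laws a *shift pair* if they have the following form. In both, $X_J$ is standard normal for some set $J$. The remaining variables equal $\nu$ in the first law and $\nu+WX_J$ in the second, where $W$ is a fixed matrix and $\nu$ is independent of $X_J$.

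**Lemma 4.** *Consider a shift pair with covariance spectra in $[1/M,M]$. Let $j\in J$, $h\notin J$ and $0<b\le1$. If $|\beta^{(2)}_{hj|S}|\ge b$, then all five quantities (1) for $j\to h$ and $S$ differ by at least $b^2/M^3$.*

*Proof.* In the first law, both coefficients and the partial correlation vanish, and $v_{j|S\cup\{h\}}=1$. Moreover,
$$v^{(1)}_{h|S}=v^{(1)}_{h|S\cup J}=v^{(2)}_{h|S\cup J}\le v^{(2)}_{h|S\cup\{j\}}.$$
In the second law, $|\operatorname{Cov}(X_h,X_j\mid X_S)|\ge b/M$. It follows that $|\beta_{jh|S}|$ and $|\rho_{hj|S}|$ are at least $b/M^2$, and that $v_{j|S\cup\{h\}}\le1-b^2/M^3$. Finally, in the second law $v_{h|S}-v_{h|S\cup\{j\}}=\beta_{hj|S}^2v_{j|S}\ge b^2/M$. ∎

### A.3 Proof of Theorem 3

**The construction.** Fix a stopping set $R$ and a topological order of $H$. Let $i$ be the first vertex of $R$. Insert a new vertex $w$ immediately after $i$, and let $K$ be the resulting ordered vertex set. Obtain $H^+$ by adding $j\to w$ for every parent $j$ of $i$ in $H$. Each such $j$ lies outside $R$ and has another child in $R$. Fix one such child and call it $r(j)$.

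Let $\Delta_0$ be a $K\times K$ matrix with support contained in $H$ and with $\mathbf 1_R^\top\Delta_0=0$. Let $B_0^{(1)}$ have only the following edges:

- $i\to w$, with weight $b_1$;
- $j\to w$, with weight $b_2$, for each parent $j$ of $i$ in $H$;
- $w\to r$, with weight $b_3$, for each $r\in R\setminus\{i\}$.

Put $B_0^{(2)}=B_0^{(1)}+\Delta_0$. The parameters $(\Delta_0,b_1,b_2,b_3)$ range over a linear space defined over $\mathbb Q$. Below we fix rational values with $\operatorname{supp}\Delta_0=H$, and then a small rational $\tau>0$. These choices depend only on $H$.

Let $U=(\mathbf 1_R,e_w)$. Let $\xi\in\mathbb R^K$ have precision matrix $I-\tau^2U\Theta^*U^\top$, and attach the gadget to $\xi$ through $U$. The $\kappa$-th law on $K\cup Z$ is given by this $X_Z$ together with
$$X_K=(I-B_0^{(\kappa)})^{-1}\xi .$$
Both covariance matrices are rational and computable in polynomial time. The map $(\xi,\zeta)\mapsto(X_K,X_Z)$ is block triangular, and its norm and the norm of its inverse are bounded independently of $G$. So Assumption 1(i) holds with a constant $M$.

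Since $U^\top\Delta_0=0$, the vector $U^\top\xi=U^\top(I-B_0^{(\kappa)})X_K$ is the same function of $X_K$ for both $\kappa$. The conditional law of $X_Z$ given $X_K$ is therefore invariant. In particular, $\Delta_\Omega$ is supported on $K\times K$.

**The difference DAG.** For $S\subseteq Z$, put $E(S)=\Theta(S)-\Theta^*$ and order the variables as $S$, then $K$, then $Z\setminus S$. The law of the first block is invariant, and so is the conditional law of the last block.

By (4), we can write $\xi=WX_S+\xi'$, where $\xi'$ is independent of $X_S$ and has precision matrix $I+\tau^2UE(S)U^\top$. Choose a unit lower triangular $\Phi$ for which $\Phi\xi'$ has independent coordinates. Neither $W$ nor $\Phi$ depends on $\kappa$, and
$$\Phi(I-B_0^{(\kappa)})X_K=\Phi WX_S+\Phi\xi'.$$
Thus the two laws form a pair in this order, with difference $\Phi\Delta_0$.

In a yes-instance, take $S=S^*$. Then $E(S)=0$ and $\Phi=I$, so $\Delta^*=H$.

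In a no-instance, take $S=S^\circ$. Then $E_{11}=0$ and $E_{12}\ne0$. The coordinates of $\xi'$ in $R$ are independent given $\xi'_w$, and each coordinate outside $R\cup\{w\}$ is independent of all others. When we regress on predecessors, $\xi'_w$ has a nonzero coefficient on $\xi'_i$ alone. Each $\xi'_r$ with $r\in R\setminus\{i\}$ has a coefficient on $\xi'_w$ alone, and there are no other coefficients. Row $w$ of $\Delta_0$ is zero. Hence $\Phi\Delta_0$ is $\Delta_0$ with a nonzero multiple of row $i$ placed in row $w$, and $\Delta^*=H^+$.

It remains to verify Assumption 1(ii) for these two pairs.

**Choice of parameters.** Fix an edge of $H^+$, a set $S\subseteq K$ avoiding its endpoints, and one of the quantities (1). For a small symmetric $2\times2$ matrix $E$, let $f(E)$ be the change in this quantity between the two covariance matrices
$$(I-B_0^{(\kappa)})^{-1}(I+UEU^\top)^{-1}(I-B_0^{(\kappa)})^{-\top},\qquad\kappa=1,2.$$
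By (4), the change in the full model for the conditioning set $S\cup S'$, where $S'\subseteq Z$, is $f(\tau^2E(S'))$. There are finitely many functions $f$, and each $f(0)$ is a real analytic function of the parameters.

Call $f$ *exceptional* if it is the change in $\beta_{wj|S}$ with $i\in S$ and $r(j)\notin S$. For each other $f$ we exhibit parameters with $f(0)\ne0$. Parameters that are not mentioned are zero.

For an edge $j\to h$ of $H$ with $h\notin R$, take $\Delta_0=e_he_j^\top$. If $h\in R$, take $\Delta_0=(e_h-e_r)e_j^\top$, where $r$ is another child of $j$ in $R$. This child exists because $R$ is a stopping set. In both cases we get a shift pair with $\beta^{(2)}_{hj|S}=1$, and Lemma 4 applies. These choices also show that no entry of $\Delta_0$ on $H$ is forced to vanish.

For an edge $j\to w$, put $r=r(j)$ and $\Delta_0=(e_i-e_r)e_j^\top$.

- If $i\notin S$, take $b_1=1$. This gives a shift pair with $\beta^{(2)}_{wj|S}=1$.
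- If $r\in S$, take $b_3=1$. This gives a shift pair with $\beta^{(2)}_{wj|S}=1/(1+|S\cap R\setminus\{i\}|)$.
- If $i\in S$ and $r\notin S$, take $b_2=1$. Given $X_S$, the variable $X_w-X_j$ is independent of $X_j$ and has the same variance $u\ge1$ in both laws. The variance $v=v_{j|S}$ is $1$ in the first law and $1/2$ in the second. The four non-exceptional quantities are $v/(v+u)$, $v+u$, $vu/(v+u)$ and $\sqrt{v/(v+u)}$, and all of them change.

Now let $f$ be exceptional, and take $b_1=b_2=b_3=0$. Then $X_w=\xi_w$, and the other variables in $K$ are functions of $\xi_{K\setminus\{w\}}$. Under the precision matrix $I+UEU^\top$,
$$\mathbb E[\xi_w\mid\xi_{K\setminus\{w\}}]=-\frac{E_{12}}{1+E_{22}}\sum_{r\in R}\xi_r .$$
Hence $f(E)=-E_{12}\,\phi(E)/(1+E_{22})$, where $\phi(E)$ is the change in the coefficient of $X_j$ when $\sum_{r\in R}\xi_r$ is regressed on $X_{S\cup\{j\}}$. At $\Delta_0=(e_i-e_{r(j)})e_j^\top$ we have $\phi(0)=-1$.

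By analyticity, some $\Delta_0$ has $\phi(0)\ne0$ for all exceptional $f$ at once. At that point, with $\partial_{ab}$ denoting differentiation in $E_{ab}$, every exceptional $f$ satisfies
$$2g_0|\partial_{12}f(0)|>4|\partial_{11}f(0)|+4|\partial_{22}f(0)|,\tag{5}$$
since the right side is zero. These inequalities persist on an open set of parameters. The zero set of a nonzero analytic function is closed and nowhere dense. We can therefore fix a rational point of this open set at which $\operatorname{supp}\Delta_0=H$ and $f(0)\neq0$ for all non-exceptional $f$.

**The margin.** By (G1), $\|E(S')\|\le4$ for every $S'$. If $f(0)\ne0$, then $|f(\tau^2E(S'))|\ge|f(0)|/2$ for small $\tau$. This covers all edges of $H$, and hence all yes-instances.

If $f(0)=0$, then $f$ is exceptional, and we need a bound only in no-instances. There $|E_{12}(S')|\ge2g_0$ by (G3). Taylor's theorem gives
$$|f(\tau^2E(S'))|\ge\tau^2\big(2g_0|\partial_{12}f(0)|-4|\partial_{11}f(0)|-4|\partial_{22}f(0)|\big)-O(\tau^4),$$
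uniformly in $G$ and $S'$. By (5), a small fixed $\tau$ gives a constant margin $\varepsilon>0$. Fact 1 completes the proof. ∎

**Proof of Theorem 1(b).** With probability at least $2/3$, an $H$-correct learner returns $H$ on a yes-instance and a superset of $H^+$ on a no-instance. The reduction knows the rational covariance matrices. It can supply them, and it can simulate polynomially many bits of polynomially many Gaussian samples with negligible error in total variation. A polynomial-time learner would thus place the problem of Fact 1 in BPP. ∎

### A.4 Proof of Theorem 4

**The construction.** Take two instances of Fact 1, exactly one of which is a yes-instance. Superscripts $1,2$ on $\Theta$ refer to their gadgets. Fix an integer $\ell\ge1$. Let $\xi=(\xi_0,\dots,\xi_\ell,\xi_w)$, let $u=(1,2^{-1},\dots,2^{-\ell},0)^\top$, and let $U=(u,e_w)$. Give $\xi$ the precision matrix
$$I-\tau^2(\Theta^{1*}_{11}+\Theta^{2*}_{11})uu^\top .$$
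Attach gadget 1 through $(u,e_w)$ and gadget 2 through $(u,-e_w)$. Here $\tau$ is a small rational absolute constant, and the constants in $O(\cdot)$ do not depend on $\ell$ or on the graphs.

Given the gadget variables in $S'=S^1\cup S^2$, the precision matrix of $\xi$ is $I+\tau^2UEU^\top$, where $\|E\|\le8$ and
$$E_{11}=\sum_{a=1}^2\big(\Theta^a_{11}(S^a)-\Theta^{a*}_{11}\big),\qquad E_{12}=\Theta^1_{12}(S^1)-\Theta^2_{12}(S^2).$$
Set
$$\theta_1=-\tau^2\big(\Theta^{1*}_{12}-\Theta^2_{12}(S^\circ)\big),\qquad\theta_2=\tau^2\big(\Theta^{2*}_{12}-\Theta^1_{12}(S^\circ)\big).$$

Let $X_{j_0},\dots,X_{j_\ell}$ be independent standard normal variables, independent of everything above. With $\chi=0$ in the first law and $\chi=1$ in the second, define
$$
\begin{aligned}
X_{h_a}&=\chi X_{j_0}+\xi_0-\theta_a\xi_w &&(a=1,2),\\
X_{r_t}&=\chi(X_{j_t}-2X_{j_{t-1}})+\xi_t+\mathbf 1\{t=1\}\xi_w&&(1\le t\le\ell).
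\end{aligned}
$$
For part (a), take $\ell=1$ and omit the vertex $j_1$, replacing $X_{j_1}$ by zero.

Suppose that instance 1 is the yes-instance. The other case follows by exchanging the indices and negating $\xi_w$. This only changes the sign of $\xi_w$ in $X_{r_1}$, which does not affect the argument. By (G3) and (G4),
$$-\tau^2E_{12}-\theta_2\le-g_0\tau^2\qquad\text{for every }S'.\tag{6}$$
Let $S'_*$ consist of $S^*$ from gadget 1 and $S^\circ$ from gadget 2. This set has $E_{11}=0$ and $-\tau^2E_{12}=\theta_1$. In particular, $\theta_2-\theta_1\ge g_0\tau^2$.

We have $\xi_w=(X_{h_1}-X_{h_2})/(\theta_2-\theta_1)$. The linear map from the variables $X_{j_t}$, $\xi$ and the gadget noises to $X$ therefore has bounded norm and bounded inverse. So Assumption 1(i) holds with an absolute constant.

**The difference DAG.** Order the variables as $S'_*$, the $j_t$, then $h_1$, $h_2$, the $r_t$, and finally the remaining gadget variables. Since $E_{11}=0$, the variables $\xi_w$ and $\xi_t-2^{-t}\theta_1\xi_w$, $0\le t\le\ell$, are independent given $X_{S'_*}$. Their residuals serve as noise variables, up to scaling, in both laws.

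The equation $X_{h_2}=X_{h_1}+(\theta_1-\theta_2)\xi_w$ is invariant. In the equations of the $r_t$, each multiple of $\xi_w$ is a fixed multiple of $X_{h_1}-X_{h_2}$. Before the last block, the changed edges are therefore exactly
$$j_0\to h_1,\qquad j_{t-1}\to r_t,\qquad j_t\to r_t\qquad(1\le t\le\ell).\tag{7}$$

The last block depends on the non-gadget variables only through $\xi_w$ and $u^\top\xi$. A telescoping sum gives
$$u^\top\xi=X_{h_1}+\sum_{t=1}^\ell2^{-t}X_{r_t}+(\theta_1-\tfrac12)\xi_w-\chi2^{-\ell}X_{j_\ell}.\tag{8}$$
In part (a) the last term is absent. The conditional law of the last block is then invariant, and $\Delta^*$ is the fork $h_1\leftarrow j_0\to r_1$.

In part (b), modify the second law by dropping the last term of (8) from the conditional mean of the last block. This changes the covariance by $O(2^{-\ell})$ in operator norm, and the law by $O(4^{-\ell})$ in Kullback–Leibler divergence. The result is a pair whose difference DAG is (7), with $s=2\ell+1$ edges. It has no stopping set, since $j_\ell,j_{\ell-1},\dots,j_0$ successively exclude $r_\ell,\dots,r_1,h_1$.

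**The margin.** The unmodified laws form a shift pair. By Lemma 4, it suffices to bound $\beta=\beta^{(2)}_{hj|S\cup S'}$ away from zero for each edge $j\to h$ in (7). Here $S'$ is any set of gadget vertices, and $S$ is any set of other vertices avoiding $h$ and $j$. We work in the second law, conditionally on $X_{S'}$.

For either $a$, the covariance of $\big(X_{h_a},\xi_w,(X_{r_t})_t,(X_{j_t})_t\big)$ is within $O(\tau^2)$ of its value in the *reference model*, where $\xi$ is standard normal and $\theta_a=0$. The reference spectrum is bounded above and below by absolute constants. By Lemma 2, regression coefficients among these variables are within $O(\tau^2)$ of their reference values. There are three cases.

*Case 1: $h=r_t$, or $h=h_1$ and $h_2\notin S$.* If $S$ contains both $h_1$ and $h_2$, replace these two regressors by $X_{h_1}$ and $\xi_w$, which leaves $\beta$ unchanged. The reference DAG is a tree in which $h$ is a sink. Deleting $h$ leaves independent groups of variables, one for each parent. The reference coefficient of $X_j$ is therefore the edge weight, which is $1$ or $-2$. So $|\beta|\ge1/2$.

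In the remaining cases $h=h_1$ and $h_2\in S$. Then $\beta=(\theta_2-\theta_1)\beta'$, where $\beta'$ is the coefficient of $X_{j_0}$ in the regression of $\xi_w$ on $X_{S\cup\{j_0\}}$.

*Case 2: $r_1\in S$.* In the reference model, $\xi_w$ is observed only through $X_{r_1}+2X_{j_0}=\xi_w+\xi_1+X_{j_1}$. The reference value of $\beta'$ is $2/(2+v)$, where $v\in[0,1]$ is the variance of $X_{j_1}$ given the regressors other than $X_{r_1}$. So $|\beta'|\ge1/2$.

*Case 3: $r_1\notin S$.* Replace the regressor $X_{h_2}$ by $\nu=X_{h_2}-X_{j_0}=\xi_0-\theta_2\xi_w$. Now $X_{j_0}$ is independent of $\xi_w$ and all the other regressors, so $-\beta'$ is the coefficient of $\nu$. The vector of covariances between $\xi_w$ and the regressors has norm $O(\tau^2)$. In the reference model, $\nu$ is standard normal and independent of the other regressors. Hence, by (6),
$$-\beta'=\operatorname{Cov}(\xi_w,\nu)+O(\tau^4)=-\tau^2E_{12}-\theta_2+O(\tau^4)\le-g_0\tau^2/2 .$$

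In every case $|\beta|\ge g_0^2\tau^4/2$, so Assumption 1(ii) holds with an absolute margin. For large $\ell$, Lemma 2 transfers Assumption 1 to the modified pair of part (b), after doubling $M$ and halving $\varepsilon$.

**The reduction.** The edge $j_0\to h_a$ belongs to $\Delta^*$ exactly when instance $a$ is the yes-instance. We finish with the self-reduction of Even, Selman and Yacobi (1984).

Given a formula, fix its variables one at a time. At each step, map the two restrictions to instances of Fact 1 and run the recovery algorithm on the construction above, stopping it at its time bound. Keep the first restriction if the output contains $j_0\to h_1$, and the second otherwise. For a randomized algorithm, take a majority over repetitions. If exactly one restriction is satisfiable, that one is kept. If both are, either choice is harmless. Checking the final assignment decides satisfiability. This proves (a).

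For (b), suppose a learner runs in time $2^{o(s)}p^C$. Let $q$ be a polynomial upper bound on the number of gadget vertices throughout the self-reduction, and take $\ell=\lceil(C+1)\log_2q\rceil$. The learner then runs in time at most $q^{C+o(1)}$, and so draws at most that many samples. Feed it samples from the unmodified laws, which are computable. Their total Kullback–Leibler divergence from samples of the modified pair is $O(q^{C+o(1)}4^{-\ell})=o(1)$. By Pinsker's inequality, the learner still finds the edge $j_0\to h_a$ with probability at least $2/3-o(1)$. The self-reduction then gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## B Comparison with Existing Direct Methods

Algorithm 1 of Ghoshal et al. (2019) begins by deleting every vertex whose row of $\Delta_\Omega$ is zero. After that it uses only the covariances of the remaining vertices.

In the construction of Theorem 3, both $\Delta_\Omega$ and the blocks $\Sigma^{(\kappa)}_{K,K}$ depend on the instance only through $(m,k)$. Take $m=12$ and $k=6$. Two disjoint copies of the complete bipartite graph $K_{3,3}$ form a yes-instance. Three disjoint copies of the complete graph $K_4$ form a no-instance. Any method that starts with this deletion returns the same answer on both, although their difference DAGs are $H$ and $H^+$.

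Both pairs satisfy Assumption 1 of that paper. Its part (ii) follows from our margin for $\rho$. Its part (i) holds because the noise variances are shared and endpoints of changed edges have nonzero rows in $\Delta_\Omega$. Theorem 1 of that paper therefore needs an additional hypothesis. The step that fails is its Claim (i), that the deletion preserves the difference DAG.

The same example shows that DCI, when restricted to the vertices with nonzero rows, is not consistent under Assumptions 4.1 and 4.2 of Wang et al. (2018) alone. Their guarantee for the search over all $p$ vertices is unaffected.

The logarithmic sample bound of Ghoshal et al. (2019) also assumes incoherence, and sparsity of the precision differences over a whole family of marginals. We assume neither, and we make no hardness claim under those additional conditions.
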